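# THE FATOU DIMENSION OF A REARRANGEMENT INVARIANT FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral in Fatou's lemma in several dimensions is replaced by a monotone, rearrangement invariant functional with the Fatou property. We ask in how many dimensions the lemma then remains true on the unit interval. Every answer occurs: for $1<p<\infty$ and each $m\ge1$ there are rearrangement invariant norms, arbitrarily close to the $L_p$-norm, for which the lemma is true in $m$ dimensions and false in $m+1$. Choquet integrals obey a dichotomy, provided the distortion is convex, concave or of class $C^2$ near almost every point. The lemma then holds in all dimensions if the distortion is concave near almost every point, and fails in two dimensions otherwise. The Lorentz functionals are also classified. The positive results come from two lower closure theorems without convexity.

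**Key words.** Fatou's lemma in several dimensions, lower closure, relaxed controls, Lyapunov's theorem, Choquet integrals, rearrangement invariant norms

## 1. Introduction.

Consider a sequence of nonnegative vector functions whose integrals converge. By Fatou's lemma in several dimensions [16], [1], a pointwise limit point can be selected so that no coordinate has an integral above the limit. Balder [3a] deduced this from a lower closure theorem without convexity, which he extended to outer integrals. An outer integral is not additive: on nonnegative functions it is the Choquet integral of the outer measure. This raises the question of which other nonadditive functionals can replace the integral, and for how many coordinates.

We consider monotone functionals $\rho$ that have the Fatou property and depend only on the distribution of their argument. Let $d(\rho)$ be the supremum of the dimensions in which the lemma holds for $\rho$ on the unit interval; cf. (1.2). The Fatou property gives $d(\rho)\ge1$, and the integral has $d=\infty$. Lyapunov's theorem holds for any finite number of measures, so one might expect the lemma to fail either at once or never. Our main result, Theorem 4.2, shows otherwise: *for $1<p<\infty$, every positive integer is the value of $d$ for some rearrangement invariant norm arbitrarily close to the $L_p$-norm.* For such a norm, the solvability of nonconvex minimax problems depends on the number of criteria (Remark 4.3).

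The classical functionals show only the two extreme values. Theorem 3.4 decides between them for the Choquet integral of every distortion that is convex, concave or of class $C^2$ near almost every point. Quantiles and concave distortions have $d=\infty$, whereas strict convexity on any interval forces $d=1$. For $1<p<\infty$ and $1\le r\le\infty$, the usual Lorentz functional of $L_{p,r}$ has $d=\infty$ exactly when $r\le p$. The equivalent norm built on the maximal function has $d=\infty$ exactly when $r<\infty$ (Corollary 3.5). Every rearrangement invariant norm is arbitrarily close to one with $d=\infty$ (Example 2.5), so the obstruction concerns exact attainment only.

As in [3a], the positive results start by passing to a relaxed control, which must then be purified. Lemma II does this while preserving countably many moments, finitely many on each cell of a partition. It leads to Theorem 3.1, which contains [3a, Thm. 3.7]. Lemma III is a second order version of Lyapunov's theorem. It purifies $m$ quadratic functionals whose kernels are negative on configurations of only $2m$ points, and it leads to Theorem 4.1. The relation between these two numbers is what produces finite values of $d$.

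The other extensions of the multidimensional lemma known to us keep a linear integral; they treat multifunctions [4], conditional expectations [2] or infinite-dimensional ranges [14]. Nonlinear criteria have been handled under richness assumptions on the measure space, such as saturation [13] or conditional nonatomicity [11], [12]. Our positive results need no such assumption. Haier and Molchanov [9] study the closure of the set of risk vectors of the selections of a nonconvex random set, and prove its convexity for finitely generated risk measures on nonatomic spaces. The use of randomization to reduce a single risk is examined in [7]. We have not found an earlier discussion of the number $d(\rho)$.

Several ideas below are borrowed. Extreme point proofs of Lyapunov's theorem go back to [15], and purification with countably many actions to [8]. The inequality in Example 2.3 localizes the known concavity of concave distortions under mixtures [17]. For a single quadratic functional, second variation arguments against mixed minimizers are familiar; cf. [6]. The counterexamples elaborate the choice of signs that underlies the example in [10].

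We end this section with our conventions. Throughout, $(T,\mathcal T,\mu)$ is a complete probability space with purely atomic part $T^{\rm pa}$. Lebesgue measure is denoted by $\lambda$ and the Dirac measure at $z$ by $\varepsilon_z$. A *law* is a probability measure $P$ on the compact space $[0,\infty]$. We write
$$S_P(y)=P((y,\infty]),\qquad q_P(u)=\inf\{y:S_P(y)\le u\},$$
$$G_P(u)=\int_0^u q_P\,d\lambda=\int_0^\infty\min(S_P(y),u)\,dy .$$
A map $\rho$ from laws into $[0,\infty]$ is a *Fatou functional* if
$$S_P\le\liminf_k S_{P_k}\quad\text{implies}\quad \rho(P)\le\liminf_k\rho(P_k).\tag{1.1}$$
A function used as an argument of $\rho,S,q$ or $G$ stands for its law. The premise of (1.1) gives $q_P\le\liminf_k q_{P_k}$. Hence every rearrangement invariant function norm on $(0,1)$, in the sense of [5], is a Fatou functional. So is the *Choquet integral*
$$C_h(P)=\int_0^\infty h(S_P(y))\,dy$$
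of a *distortion* $h$, that is, of a nondecreasing, left-continuous $h:[0,1]\to[0,\infty)$ with $h(0)=0$.

We say that $\rho$ has property $(F_m)$ on $T$ if for every sequence of measurable $\phi_k:T\to[0,\infty]^m$ there is a measurable $\phi_*$ such that
$$\begin{gathered}\phi_*(t)\text{ is a limit point of }\{\phi_k(t)\}\text{ a.e. in }T,\\ \rho(\phi_*^j)\le\limsup_k\rho(\phi_k^j),\qquad j=1,\dots,m.\end{gathered}\tag{1.2}$$
Taking $\phi_*=\liminf_k\phi_k$ gives $(F_1)$, and $(F_{m+1})$ implies $(F_m)$. The *Fatou dimension* $d(\rho)$ is the supremum of the $m$ for which $(F_m)$ holds on $((0,1),\lambda)$.

## 2. Cellwise domination.

A *moment system* $\Psi$ on a measurable space is a countable partition into measurable *cells*, together with finitely many bounded measurable functions for each cell. These functions vanish outside their cell and include its indicator. We write $\tilde P\sim_\Psi P$ if the two measures give the same integral to each function of the system.

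Moment systems can be pulled back along measurable maps. Finitely many of them can be combined by intersecting the cells and restricting the functions. By countable additivity, equivalence for the combined system implies equivalence for each original one.

A Fatou functional $\rho$ is called *cellwise dominated* if for every law $P$ with $\rho(P)<\infty$ there is a moment system $\Psi$ on $[0,\infty]$ such that
$$\tilde P\sim_\Psi P\quad\text{implies}\quad\rho(\tilde P)\le\rho(P).$$

*Example* 2.1. Let $\psi:[0,\infty]\to[0,\infty]$ be Borel. Take the cell $\{\psi=\infty\}$ and the cells $\{n\le\psi<n+1\}$, the latter with the restrictions of $\psi$. This system fixes the value of $\int\psi\,dP$. In particular, the integral is cellwise dominated.

The other examples require control of ranks, which the next lemma provides. A *gap* of a closed set $E\subset[0,1]$ is a component of $[0,1]\setminus E$.

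**LEMMA 2.2.** *Let $E\subset[0,1]$ be a closed null set containing $0$ and $1$, and let $P$ be a law, $S=S_P$. There is a closed set $F\subset[0,\infty]$ whose complement consists of bounded open intervals $I$, each mapped by $S$ into one gap $(\alpha_I,\beta_I)$ of $E$, with the following property. Given finitely many bounded Borel weights $c$ on each $I$, there is a moment system $\Psi$ such that, whenever $\tilde P\sim_\Psi P$ and $\tilde S=S_{\tilde P}$,*
$$\tilde S=S\text{ on }F,\qquad \tilde S(I)\subset[\alpha_I,\beta_I],\qquad\int_I c\,(\tilde S-S)\,d\lambda=0\tag{2.1}$$
*for all $I$ and all weights $c$ on $I$.*

*Proof.* Put $S^-(y)=P([y,\infty])$ and
$$F=\mathbb N\cup\{y:[S(y),S^-(y)]\cap E\ne\emptyset\}.$$
This set contains $0$ and $\infty$. It is closed, because $S$ is lower and $S^-$ upper semicontinuous. For $y<y'$, every number between $S(y')$ and $S(y)$ belongs to $[S(z),S^-(z)]$ for some $z\in[y,y']$. Hence $S$ maps each component $I$ of the complement of $F$ into one gap.

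If $y=q_P(u)$, then $S(y)\le u\le S^-(y)$. If, moreover, $y\in F\setminus\mathbb N$ is not an atom of $P$, it follows that $u\in E$. Since $q_P$ has law $P$, the set $F_0$ of points of $F$ that are not atoms is $P$-null.

As cells we take $F_0$, the atoms in $F$, and the intervals $I=(a,b)$. To $I$ we attach the functions $z\mapsto\int_a^z c\,d\lambda$. If $\tilde P\sim_\Psi P$, the two laws agree on $(y,\infty]$ and $[y,\infty]$ for every $y\in F$. This gives the first assertion. It also gives
$$\alpha_I\le S^-(b)\le\tilde S\le S(a)\le\beta_I\quad\text{on }I.$$
Finally, $\tilde S(y)-S(y)=(\tilde P-P)((y,b))$ for $y\in I$, and the third assertion follows by Fubini's theorem. QED

Suppose that the constant $1$ is always among the weights, and write $G=G_P$, $\tilde G=G_{\tilde P}$. If $G$ is finite and $u$ lies in the closure of a gap, then (2.1) gives
$$\tilde G(u)-G(u)=\int_J\big[\min(\tilde S,u)-\min(S,u)\big]\,d\lambda,\tag{2.2}$$
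where $J$ is the union of the intervals $I$ mapped into that gap. Indeed, on any other $I$ the integrand is either $0$ or $\tilde S-S$. For the same reason $\tilde G=G$ on $E$.

*Example* 2.3. Let the distortion $h$ be concave in a neighborhood of almost every point. Then $C_h$ is cellwise dominated.

To see this, note that the points of $(0,1)$ with such a neighborhood form an open set of full measure, on whose components $h$ is concave. Let $E$ consist of its complement and, in each component, a two-sided increasing sequence tending to the endpoints. Then $E$ is closed and null, and $h$ is concave near the closure of each gap. Use the bounded weight $c=h'_+\circ S$ on $I$. By (2.1),
$$h(\tilde S)\le h(S)+c\,(\tilde S-S)\quad\text{on }I,$$
and the last term has integral zero. Summing over $I$ and adding the integral over $F$ gives $C_h(\tilde P)\le C_h(P)$.

*Example* 2.4. Let $1\le r<\infty$ and let $w$ be continuous and positive on $(0,1]$. Then
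$$\rho(P)=\int_0^1G_P(u)^r\,w(u)\,du$$
is cellwise dominated.

The case $P=\varepsilon_0$ is trivial. Otherwise, $\rho(P)<\infty$ implies that $G$ is finite and positive on $(0,1]$. Let $E$ consist of $0$ and a finite subdivision of each $B_n=[2^{-n-1},2^{-n}]$, $n\ge0$, with endpoints included. Put $\omega=rG^{r-1}w$ and, for a gap $(\alpha,\beta)\subset B_n$,
$$H(s)=\int_\alpha^\beta\omega(u)\min(s,u)\,du,\qquad\alpha\le s\le\beta .$$
On the intervals that make up the corresponding set $J$, use the weights $1$ and $H'\circ S$.

Both $G$ and $\tilde G$ map $B_n$ into $[G(2^{-n-1}),G(2^{-n})]$. Hence there are $a_n,b_n>0$, independent of the subdivision, such that $D=\tilde G-G$ satisfies
$$\omega\ge a_n,\qquad(\tilde G^r-G^r)w\le\omega D+b_nD^2\quad\text{on }B_n.$$
Let $e=\int_J(\tilde S-S)^2d\lambda$. Since $\lambda(J)\le q_P(2^{-n-1})$, formula (2.2) gives $D^2\le q_P(2^{-n-1})\,e$ on the gap. Since $H''=-\omega$, (2.1) and (2.2) also give
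$$\int_\alpha^\beta\omega D\,d\lambda=\int_J[H(\tilde S)-H(S)]\,d\lambda\le-\tfrac12a_ne .$$
The gap therefore contributes at most
$$\big[b_n\,q_P(2^{-n-1})(\beta-\alpha)-\tfrac12a_n\big]e$$
to $\rho(\tilde P)-\rho(P)$. This is nonpositive once the subdivision of $B_n$ is fine enough.

*Example* 2.5. Let $N$ be a rearrangement invariant function norm and $0<\kappa<1$. Let $A$ be the operator of averaging over the intervals $(\kappa^{n+1},\kappa^n)$, and put $N_\kappa(\phi)=N(Aq_\phi)$. The primitive of $Aq_\phi$ is the piecewise linear interpolant of $G_\phi$ at the points $\kappa^n$. By concavity it lies between $\kappa G_\phi$ and $G_\phi$.

Recall that $G_{\phi+\psi}\le G_\phi+G_\psi$, and that $G_\phi\le G_\psi$ implies $N(\phi)\le N(\psi)$ [5, Chap. 2]. These facts and monotone convergence show that $N_\kappa$ is a rearrangement invariant function norm with $\kappa N\le N_\kappa\le N$. It is cellwise dominated, because $\tilde G=G$ on $E=\{0\}\cup\{\kappa^n:n\ge0\}$.

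## 3. Lower closure for cellwise dominated functionals.

Let $X$ and $V$ be metrizable Lusin spaces. A *normal integrand* is a product measurable function into $(-\infty,\infty]$ that is lower semicontinuous in the variables other than $t$. A sequence of measurable $v_k:T\to V$ is *tight* if some nonnegative normal integrand with compact sublevel sets in $v$ has bounded integrals along it. For compact $V$ this is automatic. A *relaxed control* is a transition probability $\delta$ from $T$ into $V$; it induces a measure $\mu\otimes\delta$ on $T\times V$.

We use the following form of Balder's compactness theorem [3a, Thm. I and (3.34)–(3.36)].

**THEOREM I.** *Let $x_k:T\to X$ and $v_k:T\to V$ be measurable, with $x_k\to x_0$ a.e. and $\{v_k\}$ tight. There are a subsequence $\{\ell\}$ and a relaxed control $\delta_*$ with the following properties. The set $L(t)$ of limit points of $\{v_\ell(t)\}$ carries $\delta_*(t)$ a.e. in $T$, and is a singleton a.e. in $T^{\rm pa}$. For every normal integrand $g$ on $T\times X\times V$ with $\{g^-(\cdot,x_\ell,v_\ell)\}$ uniformly integrable,*
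$$\int g(t,x_0(t),v)\,d(\mu\otimes\delta_*)\le\liminf_\ell\int_Tg(\cdot,x_\ell,v_\ell)\,d\mu .$$

The graph of $L$ is measurable, being the set where $\liminf_\ell\operatorname{dist}(v,v_\ell(t))=0$. The next lemma is proved in Appendix A.

**LEMMA II.** *Let the relaxed control $\delta$ be Dirac a.e. in $T^{\rm pa}$, and let $\Psi$ be a moment system on $T\times V$. Then there is a measurable $v_*:T\to V$ with $\mu\otimes\varepsilon_{v_*}\sim_\Psi\mu\otimes\delta$.*

**THEOREM 3.1.** *Let $x_k,v_k,\{\ell\}$ and $L$ be as in Theorem I. Let $\rho_1,\dots,\rho_m$ be cellwise dominated Fatou functionals and $g_1,\dots,g_m$ nonnegative normal integrands on $T\times X\times V$. Then $L$ has a measurable selection $v_*$ such that*
$$\rho_j\big(g_j(\cdot,x_0,v_*)\big)\le\liminf_\ell\rho_j\big(g_j(\cdot,x_\ell,v_\ell)\big),\qquad j=1,\dots,m.\tag{3.1}$$
*One may require at the same time the corresponding inequalities for the integrals of finitely many further normal integrands whose negative parts are uniformly integrable along $(x_\ell,v_\ell)$.*

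*Proof.* Let $P_j$ be the law of $(t,v)\mapsto g_j(t,x_0(t),v)$ under $\mu\otimes\delta_*$. The indicator of $\{g_j>y\}$ is a normal integrand. By Theorem I and (1.1), $\rho_j(P_j)$ is therefore at most the right side of (3.1).

For each $j$ with $\rho_j(P_j)<\infty$, pull back to $T\times V$ a moment system that dominates $\rho_j$ at $P_j$. For each further integrand, pull back the system of Example 2.1, with $\psi(y)=y$, along its positive and negative parts. Combine all these systems with the partition formed by the graph of $L$ and its complement. Lemma II yields a function $v_*$ with all the required properties. QED

*Remark* 3.2. Measurability of $g_1,\dots,g_m$ can be dropped if distribution functions are computed with outer measure. Indeed, by [3a, Lemma A.5], every lower semicontinuous integrand $l$ has a normal majorant $g$ such that $g(\cdot,x,v)$ is the a.e. least measurable majorant of $l(\cdot,x,v)$, for all measurable $x,v$. Consequently $\mu^*\{l(\cdot,x,v)>y\}=\mu\{g(\cdot,x,v)>y\}$.

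**COROLLARY 3.3.** *A cellwise dominated Fatou functional has $(F_m)$ for every $m$ and on every $T$.*

*Proof.* Take $V=[0,\infty]^m$ and $g_j(v)=v^j$. QED

By Example 2.5, it follows that every rearrangement invariant function norm satisfies (1.2) up to any prescribed factor larger than one. We now turn to cases where the factor cannot be removed.

**THEOREM 3.4.** *Let $h$ be a distortion.*

(a) *If $h$ is concave in a neighborhood of almost every point, then $d(C_h)=\infty$.*

(b) *If there is a set of positive measure of points $u$ such that*
$$h(u+s)+h(u-s)>2h(u)\quad\text{for all sufficiently small }s>0,\tag{3.2}$$
*then $d(C_h)=1$.*

(c) *Suppose that almost every point has a neighborhood in which $h$ is convex, or concave, or has an absolutely continuous derivative. Then the hypothesis of either* (a) *or* (b) *holds.*

*Proof.* Part (a) follows from Example 2.3 and Corollary 3.3.

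For (b), consider the set of $u\in(1/n,1-1/n)$ that satisfy the inequality in (3.2) for all $0<s\le1/n$. It is coanalytic, hence measurable, and has positive measure for some $n$. Choose a compact subset $B$ of it with $0<b=\lambda(B)\le1/n$. We work on $T=(0,1-b)$ with $\mu=(1+1_B)\lambda$, which is isomorphic to the unit interval.

Let $w\ge0$ be nonincreasing on $T$, and put $S_0(y)=\lambda\{u\in T:w(u)>y\}$. For measurable $\sigma:B\to\{-1,1\}$, extended by zero, define
$$\phi_\sigma^{\pm}=w\,1_{\{\sigma\ne\mp1\}},\qquad\Delta_\sigma(u)=\int_0^u\sigma\,d\lambda .$$
The restriction of $\mu$ to $\{\sigma\ne\mp1\}$ is $(1\pm\sigma)\lambda$. Hence
$$S_{\phi_\sigma^\pm}=S_0\pm\Delta_\sigma\circ S_0.\tag{3.3}$$
A Lipschitz function has derivative zero a.e. on its zero set, so
$$0<|\Delta_\sigma|\le b\quad\text{a.e. in }B.\tag{3.4}$$
Let $\sigma_k$ be the Rademacher functions restricted to $B$. Then $\Delta_{\sigma_k}\to0$ uniformly. Every measurable selection of limit points of $(\phi^+_{\sigma_k},\phi^-_{\sigma_k})$ equals $(\phi_\sigma^+,\phi_\sigma^-)$ a.e. for some $\sigma$.

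Now take $w(u)=\lambda(B\cap(u,1))$. Then $S_0$ vanishes on $[b,\infty)$ and maps Lebesgue measure on $(0,b)$ onto $1_B\lambda$. By (3.3),
$$C_h(\phi_\sigma^\pm)=\int_Bh(u\pm\Delta_\sigma(u))\,du .$$
Since $h$ is continuous a.e., both values tend to $\int_Bh\,d\lambda$ along $\{\sigma_k\}$. But by (3.2) and (3.4), their sum exceeds $2\int_Bh\,d\lambda$ for every $\sigma$. Thus $(F_2)$ fails.

For (c), suppose that (3.2) holds only on a null set. On an interval where $h'$ is absolutely continuous, Taylor's formula gives $h''\le0$ a.e., so $h$ is concave there. On an interval where $h$ is convex, (3.2) holds at each point of the support of the measure $h''$. That support is therefore null, and $h$ is locally affine off it. Countably many intervals of the three kinds cover almost all of $(0,1)$, so the hypothesis of (a) holds. QED

For instance, quantiles, piecewise linear distortions and the Cantor function come under (a). The inverse-S-shaped distortions of rank-dependent utility come under (b). We make no claim about distortions that satisfy neither hypothesis.

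For $1<p<\infty$ and $1\le r\le\infty$, let $\|\phi\|_{p,r}$ and $\|\phi\|_{(p,r)}$ be the norms in $L_r((0,1),du/u)$ of $u^{1/p}q_\phi(u)$ and $u^{1/p-1}G_\phi(u)$, respectively. These are the two standard, equivalent functionals on the Lorentz space $L_{p,r}$.

**COROLLARY 3.5.** *For $1<p<\infty$ and $1\le r\le\infty$,*
$$d(\|\cdot\|_{p,r})=\begin{cases}\infty&\text{if }r\le p,\\1&\text{if }r>p,\end{cases}\qquad d(\|\cdot\|_{(p,r)})=\begin{cases}\infty&\text{if }r<\infty,\\1&\text{if }r=\infty.\end{cases}$$

*Proof.* Let $r<\infty$. Then $\|\phi\|_{p,r}^r=(p/r)\,C_h(\phi^r)$ with $h(u)=u^{r/p}$, and $y\mapsto y^r$ is a homeomorphism of $[0,\infty]$. So Theorem 3.4 applies to the first functional. Example 2.4 and Corollary 3.3 apply to the second.

For $r=\infty$, use the construction leading to (3.3), with $B=[1/4,1/2]$ and $w(u)=\kappa u^{-1/p}$. Take $\kappa=1$ for the first functional and $\kappa=1-1/p$ for the second. In each case the law with distribution function $S_0$ has norm $1$. The two sides of (3.3) equal $S_0(y)$ for $y\ge w(1/4)$. For smaller $y$ they are at least $1/4$ and within $\sup|\Delta_\sigma|$ of $S_0(y)$. It follows that the norms of $\phi^\pm_{\sigma_k}$ tend to $1$.

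Suppose that both $\phi_\sigma^\pm$ have norm at most $1$, and let $y=w(u)$, $u\in B$. In the first case $\|\phi\|_{p,\infty}\ge yS_\phi(y)^{1/p}$ gives $u\pm\Delta_\sigma(u)\le u$. In the second case
$$\int_y^\infty S_{\phi_\sigma^\pm}\,d\lambda=\max_{0\le s\le1}\big(G_{\phi_\sigma^\pm}(s)-ys\big)\le\max_{0\le s\le1}\big(s^{1-1/p}-ys\big)=\int_y^\infty S_0\,d\lambda ,$$
so $\int_y^\infty\Delta_\sigma\circ S_0\,d\lambda=0$ for all $y\in w(B)$, and we may differentiate in $y$. Either way $\Delta_\sigma=0$ on $B$, contrary to (3.4). QED

## 4. Lower closure for a prescribed number of functionals.

In this section $V$ and $Z$ are compact metric spaces. For a continuous symmetric kernel $K$ on $Z\times Z$ and a finite signed measure $\nu$, write $K[\nu]=\iint K\,d\nu\,d\nu$. We call $K$ *negative of order $m$* if $K[\nu]<0$ for every nonzero $\nu$ that has total mass zero and is carried by at most $2m$ points.

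Such a kernel can still be positive on an infinite-dimensional space of measures of mass zero. Nevertheless, the following holds; the proof is in Appendix A.

**LEMMA III.** *For $j=1,\dots,m$, let $g_j$ be a nonnegative normal integrand on $T\times V$, let $\theta_j:T\times V\to Z$ be measurable and continuous in $v$, and let $K_j$ be zero or negative of order $m$. Put*
$$J_j(\delta)=\int g_j\,d(\mu\otimes\delta)+K_j\big[(\mu\otimes\delta)\circ\theta_j^{-1}\big].$$
*Let $L$ be a closed-valued multifunction with measurable graph, single-valued a.e. in $T^{\rm pa}$. Then for every relaxed control $\delta_*$ carried by $L$ there is a measurable selection $v_*$ of $L$ with $J_j(\varepsilon_{v_*})\le J_j(\delta_*)$ for all $j$.*

**THEOREM 4.1.** *Let $V$ be compact and let $x_k,v_k,\{\ell\},L$ be as in Theorem I. For $j=1,\dots,m$, let $g_j$ be a nonnegative normal integrand on $T\times X\times V$, let $\theta_j:T\times X\times V\to Z$ be measurable and continuous in $(x,v)$, and let $K_j$ be zero or negative of order $m$. Put*
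$$J_j(x,v)=\int_Tg_j(\cdot,x,v)\,d\mu+K_j\big[\mu\circ\theta_j(\cdot,x,v)^{-1}\big].$$
*Then $L$ has a measurable selection $v_*$ such that*
$$J_j(x_0,v_*)\le\liminf_\ell J_j(x_\ell,v_\ell),\qquad j=1,\dots,m.$$

*Proof.* Apply Theorem I to $\pm f\circ\theta_j$, with $f$ continuous on $Z$. This shows that the distributions of $\theta_j(\cdot,x_\ell,v_\ell)$ converge weakly to that of $\theta_j(t,x_0(t),v)$ under $\mu\otimes\delta_*$. Hence the quadratic terms converge. Apply Theorem I also to $g_j$, and then use Lemma III with $x=x_0(t)$ held fixed. QED

The next result shows that the bound on the number of functionals is exact, even when they come from a single norm.

**THEOREM 4.2.** *Let $1<p<\infty$, $m\ge1$ and $0<\eta<1$. There is a rearrangement invariant function norm $N$ with*
$$(1-\eta)\|\cdot\|_p\le N\le(1+\eta)\|\cdot\|_p$$
*that has $(F_m)$ on every $T$, but for which $(F_{m+1})$ fails on the unit interval along a uniformly bounded sequence. In particular, $d(N)=m$.*

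*Proof.* *Step* 1: *the kernel.* Let $Z=[-1,2]$. Fix distinct points $z_1,\dots,z_{2m}$ with $1/2<|z_l|\le1$, placed symmetrically about $0$. Put
$$f_i(z)=z^i-\frac1{2m}\sum_{l}z_l^i,\qquad i=1,\dots,2m-1 .$$
In particular, $f_1(z)=z$. Choose smooth odd functions $\zeta_1,\zeta_2,\dots$, supported in $[-1/2,1/2]$, whose restrictions span a dense subspace of $L_1(0,1/2)$. By rescaling them we can make $\sum_n\|\zeta_n\|_{C^{2m}}^2$ as small as we wish. Define
$$M(\nu)=\Big(\int f_i\,d\nu\Big)_{i=1}^{2m-1},\qquad W(\nu)=\sum_n\Big(\int\zeta_n\,d\nu\Big)^2,$$
and let $K=\sum_n\zeta_n\otimes\zeta_n-\sum_if_i\otimes f_i$. Then $K[\nu]=W(\nu)-|M(\nu)|^2$.

Let $\nu\ne0$ have mass zero and be carried by a set of $2m$ points. By Vandermonde's determinant, $M(\nu)\ne0$. The polynomial of degree at most $2m-1$ that interpolates $\zeta_n$ at these points has the same $\nu$-integral as $\zeta_n$. By Newton's formula, its coefficients are bounded by $C_m\|\zeta_n\|_{C^{2m}}$, uniformly in the points. So, after rescaling, $W(\nu)\le\frac12|M(\nu)|^2$ for all such $\nu$. Thus $K$ is negative of order $m$.

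*Step* 2: *the norm.* Let $\vartheta:[0,\infty]\to Z$ be smooth, equal to $s-1$ for $s\le2$, and constant for $s\ge3$. Put $\chi(y)=\vartheta(y^p)$. For $\gamma>0$ and $\phi\ge0$ define
$$\Phi(\phi)=\int\phi^p\,d\mu+\gamma K\big[\mu\circ\chi(\phi)^{-1}\big].$$
For $f\in C^2(Z)$ with norm $\|f\|$, the function $F=f\circ\chi$ satisfies, for $y>0$,
$$|F'|\le C\|f\|y^{p-1},\qquad|F'|^2\le C\|f\|^2y^{p-2},\qquad|F''|\le C\|f\|y^{p-2}.$$
Consider a segment $\phi_s=\phi+s\psi$ of functions that are bounded and bounded away from zero. The first and second derivatives in $s$ of $\big(\int F(\phi_s)\,d\mu\big)^2$ are bounded in absolute value by
$$C\|f\|^2\int\phi_s^{p-1}|\psi|\,d\mu\quad\text{and}\quad C\|f\|^2\int\phi_s^{p-2}\psi^2\,d\mu ,$$
respectively. Sum these estimates over the $f_i$ and the $\zeta_n$, and compare with the derivatives of $\int\phi_s^p\,d\mu$. It follows that, for small $\gamma$, $\Phi$ is nondecreasing and convex on such functions. By continuity, the same holds on the positive cone of $L_p$.

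Also, $|\Phi(\phi)-\|\phi\|_p^p|\le\gamma\sup|K|$ on this cone. We may therefore fix $\gamma$ so small that $\Phi(0)<1$ and
$$N(\phi)=\inf\{c>0:\Phi(|\phi|/c)\le1\}$$
is a monotone, rearrangement invariant norm with the stated bounds. It has the Fatou property because it is equivalent to the $L_p$-norm. For $\phi\ge0$, $N(\phi)\le1$ holds exactly when $\Phi(\phi)\le1$.

*Step* 3: *property $(F_m)$.* Given $\{\phi_k\}$, put $c_j=\limsup_kN(\phi_k^j)$. We apply Theorem 4.1 with $V=[0,\infty]^m$, $X=(0,\infty)^m$ and $v_k=\phi_k$.

If $0<c_j<\infty$, let $x_k^j$ be the constant $\max(c_j,N(\phi_k^j))$. It is finite for large $k$ and tends to $c_j$. Take
$$g_j=(v^j/x^j)^p,\qquad\theta_j=\chi(v^j/x^j),\qquad K_j=\gamma K .$$
Then $J_j(x_k,v_k)=\Phi(\phi_k^j/x_k^j)\le1$, and the resulting inequality reads $N(v_*^j)\le c_j$. For the other indices take $x_k^j=1$ and $K_j=0$, with $g_j=(v^j)^p$ if $c_j=0$ and $g_j=0$ if $c_j=\infty$. This proves (1.2).

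*Step* 4: *failure of $(F_{m+1})$.* If $z:(0,1)\to[-1,1]$ has distribution $\nu$, then
$$\Phi\big((1+z)^{1/p}\big)=1+M_1(\nu)-\gamma|M(\nu)|^2+\gamma W(\nu).\tag{4.1}$$
We identify $\mathbb R^m$ with the vectors in $\mathbb R^{2m-1}$ whose even-numbered coordinates vanish.

Let $\xi_1,\dots,\xi_m$ be the vertices of a regular simplex in $\mathbb R^{m-1}$ with center $0$ and small radius $r>0$; for $m=1$ take $\xi_1=0$ and $r=0$. Let $s$ be the smaller root of $s=\gamma(s^2+r^2)$. Then $1-2\gamma s>0$, and $s\to0$ as $r\to0$. Put $M^0=0$ and $M^j=(s,\xi_j)$ for $j=1,\dots,m$. By the choice of $s$,
$$M_1^j-\gamma|M^j|^2=0,\qquad j=0,\dots,m.\tag{4.2}$$

Let $\lambda_0$ be the uniform distribution on $[-1/2,1/2]$. We seek probability measures
$$\nu_j=\beta\lambda_0+\sum_lw_{jl}\,\varepsilon_{z_l}\quad\text{with}\quad M(\nu_j)=M^j .$$
These conditions form an invertible linear system for the weights. For $r=\beta=0$ its solution is $w_{jl}=1/(2m)$. Hence we can fix $r$ so that all weights are positive for every sufficiently small $\beta>0$.

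Now define vectors in $\mathbb R^m$ by
$$b_0=(-1,0),\qquad b_j=(1-2\gamma s,\,-2\gamma\xi_j),\quad j=1,\dots,m .$$
They span $\mathbb R^m$ and satisfy $m(1-2\gamma s)b_0+b_1+\dots+b_m=0$. So there is $\kappa>0$, independent of $\beta$, such that
$$\max_{0\le j\le m}\langle b_j,y\rangle\ge\kappa|y|,\qquad y\in\mathbb R^m.\tag{4.3}$$
Fix a small $\beta$ with $\gamma\beta\le\kappa$, and put $\tau(t)=t/(2\beta)$.

For measurable $\sigma:(0,\beta)\to\{-1,1\}$, define $z_\sigma^0=-\sigma\tau$ and $z_\sigma^1=\dots=z_\sigma^m=\sigma\tau$ on $(0,\beta)$. On $[\beta,1)$, let $z_\sigma^j$ be a step function, independent of $\sigma$, that takes the value $z_l$ on a set of measure $w_{jl}$. Put $\phi_\sigma^j=(1+z_\sigma^j)^{1/p}$ and
$$y_\sigma=\Big(\int_0^\beta\sigma\tau^{i}\,dt\Big)_{i=1,3,\dots,2m-1},\qquad W_\sigma=\sum_n\Big(\int_0^\beta\sigma\,\zeta_n(\tau)\,dt\Big)^2 .$$
Then $|y_\sigma|\le\beta$. Also $W_\sigma>0$, by the density property of the $\zeta_n$.

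The distribution of $z_\sigma^j$ has moment vector $M^j+y_\sigma$ for $j\ge1$ and $-y_\sigma$ for $j=0$. In each case its $W$-value is $W_\sigma$. From (4.1) and (4.2) we obtain
$$\Phi(\phi_\sigma^j)=1+\langle b_j,y_\sigma\rangle-\gamma|y_\sigma|^2+\gamma W_\sigma,\qquad j=0,\dots,m.\tag{4.4}$$
By (4.3),
$$\max_j\Phi(\phi_\sigma^j)\ge1+(\kappa-\gamma\beta)|y_\sigma|+\gamma W_\sigma>1 .$$
Therefore $\max_jN(\phi_\sigma^j)>1$ for every $\sigma$.

On the other hand, let $\sigma_k$ be the Rademacher functions restricted to $(0,\beta)$. Then $y_{\sigma_k}\to0$, and $W_{\sigma_k}\to0$ by dominated convergence for series. So $\Phi(\phi^j_{\sigma_k})\to1$ by (4.4). Since $\Phi$ is convex and $\Phi(0)<1$, this gives $\limsup_kN(\phi_{\sigma_k}^j)\le1$ for all $j$. Every measurable selection of limit points of $\{\phi_{\sigma_k}\}$ equals some $\phi_\sigma$ a.e. Hence $(F_{m+1})$ fails. QED

*Remark* 4.3. Let $N$ be this norm. Consider the problem of minimizing $\max_jN(\phi^j)$ over the measurable selections $\phi$ of a measurable multifunction with nonempty compact values in $[0,\infty)^n$. For $n\le m$ there is always a solution, as one sees by applying $(F_n)$ to a minimizing sequence. For $n=m+1$, Step 4 gives a bounded multifunction on the unit interval, with at most two points in each value, for which the infimum is $1$ and is not attained.

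## Appendix A.

Here we prove Lemmas II and III. We use Lyapunov's theorem for relaxed controls in the following form ([3b, Thm. 5.10], [11, Thm. 1]). On a complete nonatomic finite measure space, given a relaxed control into a standard Borel space and finitely many bounded product measurable functions, there is an ordinary measurable control that gives each of them the same integral.

*Proof of Lemma* II. On $T^{\rm pa}$ we take for $v_*(t)$ the point that carries $\delta(t)$. We may therefore assume that $\mu$ is finite and nonatomic.

Let $C_n$ be the cells and $f_{ni}$ their functions. Let $p_n(t)$ be the $\delta(t)$-measure of the section of $C_n$ at $t$. Where $p_n(t)>0$, let $\delta_n(t)$ be $\delta(t)$ conditioned on this section, and put $\bar f_{ni}(t)=\int f_{ni}(t,\cdot)\,d\delta_n(t)$. Elsewhere put $\bar f_{ni}(t)=0$.

Consider all sequences $(r_n)$ in $L_\infty(\mu)$ such that
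$$r_n\ge0,\quad\sum_nr_n\le1,\quad r_n=0\text{ on }\{p_n=0\},\quad\int r_n\bar f_{ni}\,d\mu=\int p_n\bar f_{ni}\,d\mu .$$
They form a convex set that contains $(p_n)$ and is compact for the product of the weak\* topologies. Since $1_{C_n}$ is among the $f_{ni}$, each member has $\int r_n\,d\mu=\int p_n\,d\mu$ for all $n$. Hence $\sum_nr_n=1$ a.e.

Let $(r_n)$ be an extreme point. Suppose that $r_n,r_{n'}\ge\eta>0$ on a set $B$ of positive measure, with $n\ne n'$. By nonatomicity there is a nonzero $\sigma$ supported in $B$, with $|\sigma|\le\eta$, that annihilates the finitely many functions $\bar f_{ni},\bar f_{n'i}$. Replacing $(r_n,r_{n'})$ by $(r_n\pm\sigma,r_{n'}\mp\sigma)$ contradicts extremality. Thus $r_n=1_{T_n}$ for a partition $\{T_n\}$ of $T$.

On each $T_n$, apply the quoted theorem to $\delta_n$ and the $f_{ni}$. This defines $v_*$ with
$$\int_{T_n}f_{ni}(\cdot,v_*)\,d\mu=\int_{T_n}\bar f_{ni}\,d\mu=\int f_{ni}\,d(\mu\otimes\delta).$$
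Taking $f_{ni}=1_{C_n}$ shows that $(t,v_*(t))\in C_n$ a.e. in $T_n$. So the first integral may be extended over all of $T$. QED

*Proof of Lemma* III. If $J_j(\delta_*)=\infty$, replace $g_j$ and $K_j$ by zero. Thus we may assume that all these values are finite.

Modulo null sets, the relaxed controls form a weak\* compact subset of the dual of $L_1(T;C(V))$. On it, integrals of nonnegative normal integrands are lower semicontinuous [3a, Lemmas A.2–A.4]. The quadratic terms are continuous. Hence the set of $\delta$ carried by $L$ with $J_j(\delta)\le J_j(\delta_*)$ for all $j$ is nonempty and compact. So is its subset $\mathcal C$ of minimizers of $\sum_jJ_j$.

By the Krein–Milman theorem and Milman's converse, some $\delta\in\mathcal C$ is not the midpoint of two distinct elements of $\mathcal C$. It suffices to show that $\delta$ is Dirac a.e. Suppose that it is not.

Let $\Sigma$ be the space of $\sigma\in L_\infty(\mu\otimes\delta)$ with $\int\sigma(t,\cdot)\,d\delta(t)=0$ a.e. For $|\sigma|\le1$, $(1+\sigma)\delta$ is a relaxed control carried by $L$, and
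$$J_j((1+\sigma)\delta)=J_j(\delta)+\Lambda_j\sigma+K_j[\nu_j\sigma].\tag{a.1}$$
Here $\Lambda_j$ is linear, and $\nu_j\sigma$ is the image of $\sigma\cdot(\mu\otimes\delta)$ under $\theta_j$. If $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ mapped $\Sigma$ onto $\mathbb R^m$, a small perturbation would strictly decrease every $J_j$, contrary to $\delta\in\mathcal C$. So $\Lambda$ has rank at most $m-1$.

We shall construct an $m$-dimensional subspace $\Sigma_0\subset\Sigma$ on which
$$K_j[\nu_j\sigma]\le0,\qquad j=1,\dots,m.\tag{a.2}$$
Such a subspace contains a nonzero $\sigma$ with $\Lambda\sigma=0$ and $|\sigma|\le1$. By (a.1), both $(1\pm\sigma)\delta$ then belong to $\mathcal C$, which is the desired contradiction.

There is a Borel set $U\subset V$ with $0<\delta(t)(U)<1$ on a set of positive measure. Up to a null set, this set lies in $T\setminus T^{\rm pa}$. On $\Omega=T\times U\times(V\setminus U)$ consider the nonzero measure $\pi=\mu(dt)\,\delta(t)(dv)\,\delta(t)(dv')$. For $\omega=(t,v,v')$ put
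$$a_j(\omega)=\theta_j(t,v),\qquad b_j(\omega)=\theta_j(t,v'),\qquad D_j(\omega)=\varepsilon_{a_j(\omega)}-\varepsilon_{b_j(\omega)} .$$
Each measurable $A\subset\Omega$ defines an element of $\Sigma$ by
$$\sigma_A(t,v)=\int\big[1_A(t,v,v')-1_A(t,v',v)\big]\,\delta(t)(dv').$$
It satisfies
$$\nu_j\sigma_A=\int_AD_j\,d\pi,\qquad\int_{T\times U}\sigma_A\,d(\mu\otimes\delta)=\pi(A).\tag{a.3}$$

By finitely many restrictions we find $\Omega_0\subset\Omega$, of positive measure, with the following two properties. Each of the maps $a_j,b_j$ is either constant on $\Omega_0$ or has a nonatomic distribution there. For each $j$, either $a_j=b_j$ throughout $\Omega_0$ or $a_j\ne b_j$ throughout $\Omega_0$.

Call $j$ *trivial* if $K_j=0$, or $a_j=b_j$, or both maps are constant. For trivial $j$, (a.2) holds on the span of all $\sigma_A$ with $A\subset\Omega_0$. Indeed, in the last two cases $\nu_j\sigma$ has mass zero and is carried by at most two points.

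Let $\Xi=(a_j,b_j)_{j\le m}:\Omega_0\to Z^{2m}$. Draw $\omega_1,\dots,\omega_m$ independently from the normalized restriction of $\pi$ to $\Omega_0$. Almost surely, each $\Xi(\omega_i)$ lies in the support of the distribution of $\Xi$.

If $j$ is nontrivial, one of $a_j,b_j$ has a nonatomic distribution. Almost surely its value at $\omega_i$ is then charged by $D_j(\omega_i)$ and by no other $D_j(\omega_{i'})$. Hence $D_j(\omega_1),\dots,D_j(\omega_m)$ are linearly independent. Their span consists of measures of mass zero on at most $2m$ points. Therefore the matrix
$$\Big(\iint K_j\,dD_j(\omega_i)\,dD_j(\omega_{i'})\Big)_{i,i'\le m}\tag{a.4}$$
is negative definite. Fix $\omega_1,\dots,\omega_m$ with all these properties.

Let $A_i\subset\Omega_0$ be the preimage under $\Xi$ of a small neighborhood of $\Xi(\omega_i)$. It has positive measure. The $T$-marginal of $\pi$ on $A_i$ is absolutely continuous with respect to the nonatomic part of $\mu$. So we can shrink the $A_i$, keeping their measures positive, until they lie over pairwise disjoint subsets of $T$. By (a.3), the functions $\sigma_{A_1},\dots,\sigma_{A_m}$ are then linearly independent. Let $\Sigma_0$ be their span.

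In the basis $\sigma_{A_i}/\pi(A_i)$, the form $K_j[\nu_j\sigma]$ has as its $(i,i')$ entry the average of $\iint K_j\,dD_j(\omega)\,dD_j(\omega')$ over $A_i\times A_{i'}$. By continuity of $K_j$, this matrix is as close to (a.4) as we wish when the neighborhoods are small. It is therefore negative definite for every nontrivial $j$. This establishes (a.2). QED
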